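# RUN-TO-RUN VARIANCE BOUNDS THE GENERALIZATION ERROR OF SGD WITH GRADED SAMPLING RATES ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

We study projected stochastic gradient descent (SGD) on convex, $G$-Lipschitz, $\beta$-smooth losses in arbitrary dimension, with a constant learning rate $\alpha\le 1/(5\beta)$. Each of the $n$ training examples receives its own sampling rate, drawn once and log-uniformly from $[e^{-J}/n,1/n]$. We show that, for $T\le ne^J$ iterations, the expected generalization error averaged along the trajectory is controlled by the variance of the parameters across repeated runs on the same data. Consequently, on a domain of diameter $D$ and with $\alpha=D/(G\sqrt n)$, the averaged iterate has expected excess risk $\mathcal O(GD\sqrt{J^3/n})$ for every $n\le T\le ne^J$. No regularizer or additive noise is used. With equal rates, the excess risk can be of constant order after polynomially many steps. When multiplicative noise is also inserted, we prove a fluctuation–dissipation inequality. Up to logarithmic factors, the time-averaged leave-one-out generalization error is at most $V/(\alpha n)+\alpha G^2$, where $V$ is the largest trace of the parameter covariance over runs that share the data and the rates.

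**Keywords:** stochastic gradient descent, generalization bound, stochastic convex optimization, multiplicative noise, fluctuation–dissipation inequality.

## 1. Introduction

Stochastic gradient descent (SGD) is routinely run for many passes over the data, on models with more parameters than examples. Even for convex losses, the standard guarantees cover only one of these two features at a time.

Bounds based on model complexity hold at every iteration, but in the worst case they need a sample size proportional to the dimension $p$ (Shalev-Shwartz *et al.*, 2010; Feldman, 2016). Bounds based on stability are free of the dimension, but they grow with the number of iterations $T$. For smooth convex losses they have order $\alpha G^2T/n$ (Hardt *et al.*, 2016), and long training can indeed overfit (Zhang *et al.*, 2023; Vansover-Hager *et al.*, 2025). The usual remedies are early stopping, explicit regularization, and isotropic noise whose worst-case cost grows with $p$.

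Chen *et al.* (2025) pursue a bound that has neither defect: order $n^{-1/2}$ up to a logarithm of $p$, independent of $T$, and valid for a degenerate Hessian. They work with a Gaussian approximation of the parameter distribution, under assumptions on how its covariance depends on the sample, and they propose noise insertion to improve the result. Their bound involves the inverse of this covariance and deteriorates as the learning rate decreases.

Their work raises two questions. Can randomness in the gradient alone give a dimension-free $n^{-1/2}$ bound for all smooth convex losses and very long training? And what does the parameter covariance say about generalization when the distribution is neither Gaussian nor stationary? We answer both for SGD in which the examples are sampled at widely different rates, which we call *graded SGD*.

**Contributions.** All results concern convex, Lipschitz, smooth losses, with errors averaged over time and over the randomness of the algorithm.

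- For graded SGD of depth $J$ and $T\le ne^J$, we bound the expected generalization error by the run-to-run variance (Proposition 1). On a bounded domain, with a suitable constant learning rate, the excess risk is $\mathcal O(\sqrt{J^3/n})$ in any dimension (Corollary 1). The dependence on $T$ is thus polylogarithmic instead of linear.
- We show that a wide range of rates is necessary. With equal rates SGD can overfit in polynomial time, and with depth $J$ it can overfit after $e^{2J}\mathrm{poly}(n)/\alpha$ steps (Proposition 2).
- With multiplicative noise insertion, we bound the self-influence of the examples for arbitrary rates (Proposition 3), and the leave-one-out error for graded rates (Proposition 4). Both bounds are $V/(\alpha n)+\alpha G^2$ up to logarithms, where $V$ is the largest trace of the parameter covariance. The first term is attained.

**Related work.** Time-uniform bounds for noisy gradient methods use Gaussian noise together with weight decay or a bounded domain (Mou *et al.*, 2018; Altschuler and Talwar, 2022; Harel *et al.*, 2025). Altschuler and Talwar use the diameter to forget the distant past, as our restarts do. Feldman *et al.* (2020) process disjoint groups of examples in successive phases with geometrically decreasing steps. Our rates do not change with time.

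Fluctuation–dissipation relations for stationary SGD are due to Yaida (2019), and Gomez-Uribe (2022) connects them with generalization through a diffusion approximation. Disagreement between runs predicts test error empirically (Jiang *et al.*, 2022), and Johnson and Zhang (2023) combine it with an information term to bound the generalization gap. Soloff *et al.* (2024) derive stability from subsampling, but their argument needs each example to be omitted with non-negligible probability. To our knowledge, neither the bound for graded rates nor a non-asymptotic bound of the form $V/(\alpha n)$ has appeared before.

## 2. Preliminaries

The training set $\mathcal S=(z_1,\dots,z_n)$, $n\ge3$, is drawn i.i.d. from $\mathcal D$. We write
$$l_i(\theta)=l(\theta,z_i),\qquad L(\theta)=\mathbb E_{z\sim\mathcal D}\,l(\theta,z),\qquad L_{\mathcal S}=\frac1n\sum_i l_i .$$
Norms of vectors are Euclidean, and $C$ denotes a universal constant that may change from line to line.

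**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is closed and convex. The initial point $\theta_0\in\Theta$ is fixed, and $l(\theta_0,\cdot)$ is integrable. Each $l(\cdot,z)$ is convex on $\mathbb R^p$, has a $\beta$-Lipschitz gradient, and satisfies $\|\nabla l(\cdot,z)\|\le G$ on $\Theta$. The learning rate satisfies $0<\alpha\le1/(5\beta)$.

**Definition 1.** Given rates $q_1,\dots,q_n\in(0,1/n]$, SGD is the recursion
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\alpha\sum_{i=1}^n\gamma_{t,i}\nabla l_i(\theta_t)\Big),\qquad \gamma_{t,i}=\psi(U_{t,i}/q_i),\tag{1}$$
where $\Pi_\Theta$ is the projection and the $U_{t,i}$ are independent and uniform on $[0,1]$. There are two versions.

1. *Plain SGD:* $\psi(x)=\mathbf 1\{x<1\}$. Example $i$ joins each batch independently with probability $q_i$.
2. *Multiplicative noise insertion:* $\psi(x)=2(1-x)_+$. The batch is the same, and each gradient in it is multiplied by an independent factor that is uniform on $[0,2]$.

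A zero rate means a zero weight. In both versions $\mathbb E\gamma_{t,i}=q_i$ and $\mathbb E\gamma_{t,i}^2\le\frac43q_i$. The multiplicative noise acts on examples, as in the work of Wu *et al.* (2020), whereas that of Chen *et al.* (2025) acts on coordinates.

**Definition 2.** For an integer $J\ge1$, *graded SGD of depth $J$* uses the rates $q_i=e^{-u_i}/n$, where $u_1,\dots,u_n$ are independent and uniform on $[0,J]$. They are drawn once, independently of everything else.

Fix a horizon $T$. We write $\overline f=\frac1T\sum_{t<T}f(\theta_t)$ and $\bar\theta=\frac1T\sum_{t<T}\theta_t$. The two run-to-run variances are
$$W(\mathcal S)=\max_{t<T}\operatorname{tr}\operatorname{Cov}(\theta_t\mid\mathcal S),\qquad V(\mathcal S,q)=\max_{t<T}\operatorname{tr}\operatorname{Cov}(\theta_t\mid\mathcal S,q).$$
The first compares runs that redraw the rates, and the second compares runs that share them. Neither involves a second training set. They coincide when the rates are deterministic.

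## 3. Generalization bound of graded SGD

The argument has two steps.

1. We compare SGD with short auxiliary runs that sample some examples more often and others less often. This shows that examples with comparable rates have nearly the same average loss (Lemmas 1–3).
2. We pass through the $J$ levels of rates, down to examples that are hardly used and so behave like test points (Proposition 1).

### 3.1. Comparison with controlled runs

In this subsection $\mathcal S$ is fixed, and the rates are independent random variables in $(0,1/n]$, possibly constant. Let
$$\mathcal G^i_t=\sigma(q_i,U_{0,i},\dots,U_{t-1,i})$$
be the sampling history of example $i$. The histories of different examples are independent.

**Definition 3.** A *control* from time $s<T$ is a family of $\mathcal G_t^i$-measurable variables $h_{t,i}$, $t\ge s$, with $|h_{t,i}|\le q_i$. The *controlled run* starts at $Y_s=\mathbb E\theta_s\in\Theta$ and follows (1) with the weights
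$$\gamma'_{t,i}=\psi\big(U_{t,i}/(q_i+h_{t,i})\big).$$

SGD itself is the controlled run with $s=0$ and $h=0$.

**Lemma 1.** (Comparison) *Let $c_{t,i}=|h_{t,i}|$ for plain SGD, and $c_{t,i}=h_{t,i}^2/q_i\le|h_{t,i}|$ for multiplicative noise insertion. On every block of times $B=[s,s')$,*
$$\sum_{t\in B}\sum_i\mathbb E\big[h_{t,i}\big(l_i(Y_t)-l_i(\theta_t)\big)\big]\le\frac{W}{2\alpha}+3\alpha G^2\sum_{t\in B}\sum_i\mathbb Ec_{t,i}.\tag{2}$$

**Lemma 2.** (Deletion) *Let $Y^{-i}$ be the controlled run with the same starting point and with the weights of example $i$ replaced by zero. Then $Y^{-i}$ is independent of the history of example $i$, and*
$$\mathbb E\big[\|Y_t-Y_t^{-i}\|\,\big|\,q_i\big]\le2\alpha Gq_i(t-s).$$

A *test* is a family of centered, square integrable, $\mathcal G_t^i$-measurable variables $\phi_{t,i}$, $t<T$. Its value is
$$\langle\phi\rangle=\frac1T\sum_{t<T}\sum_i\mathbb E[\phi_{t,i}\,l_i(\theta_t)].$$
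This measures how much the loss of an example reveals about the way it was sampled.

**Lemma 3.** (Bounded tests) *Let $r>0$, and let $A_i\subset\{r\le q_i\le8r\}$ be events determined by $q_i$. Put $m=\sum_i\mathbb P(A_i)$. Every test with $|\phi_{t,i}|\le\mathbf 1_{A_i}$ satisfies*
$$|\langle\phi\rangle|\le C\big(G\sqrt{mW}+m\alpha G^2\big).$$

The right-hand side depends neither on $r$ nor explicitly on $T$.

### 3.2. Generalization bound for a degenerate Hessian

**Proposition 1.** (Generalization error bound of graded SGD) *Under Assumption 1, consider either version of graded SGD of depth $J$, and let $T\le ne^J$. Put*
$$\mathcal E=J\Big(G\sqrt{J\,\mathbb EW(\mathcal S)/n}+\alpha G^2\Big).$$
*Then*
$$\big|\mathbb E[\overline L-\overline{L_{\mathcal S}}]\big|\le C\mathcal E,\tag{3}$$
*and, for every fixed $\theta^*\in\Theta$,*
$$\mathbb EL(\bar\theta)-L(\theta^*)\le\frac{J\|\theta_0-\theta^*\|^2}{\alpha T}+C\mathcal E.\tag{4}$$

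If $\Theta$ has diameter at most $D$, then $W\le D^2$, which gives the following.

**Corollary 1.** *Suppose also that $\Theta$ has diameter at most $D$ and that $\alpha=D/(G\sqrt n)\le1/(5\beta)$. For every $T$ with $n\le T\le ne^J$,*
$$\mathbb EL(\bar\theta)-\min_\Theta L\le CGD\sqrt{J^3/n}.$$

**Remark 1.** (*Comparison with existing work*)

1. The minimax rate for this class is $GD/\sqrt n$ (Nemirovski and Yudin, 1983). With $J$ of order $\log n$, Corollary 1 attains it up to $\log^{3/2}n$ over any prescribed polynomial horizon. At this learning rate, the stability bound $\alpha G^2T/n$ is vacuous after $\sqrt n$ passes. Our bound still tends to zero for $J=o(n^{1/3})$, which allows $e^J$ passes.
2. On a bounded domain, (3) does not deteriorate as $\alpha\to0$. It requires no lower bound on the Hessian or on the noise covariance.
3. A non-smooth convex loss that is $G$-Lipschitz on $\mathbb R^p$ can be replaced by its Moreau envelope with parameter $5\alpha$. The envelope satisfies Assumption 1 and differs from the loss by at most $\frac52\alpha G^2$. SGD on the envelope therefore satisfies Corollary 1 for the original loss.

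The next result shows that the range of the rates determines how long SGD can safely run.

**Proposition 2.** (Overfitting with a narrow range of rates) *For $n\ge10$ and $J\ge0$, there is a problem satisfying the conditions on the loss in Assumption 1, with $p=\mathcal O(n^3)$, $\beta=1$, $G=2$ and $D=3$, that has the following property. For all rates in $[e^{-J}/n,1/n]$, either version of SGD, every $\alpha\le1/5$ and every $T\ge Cn^3e^{2J}/\alpha$,*
$$\mathbb E[\overline L-\overline{L_{\mathcal S}}]\ge\tfrac14,\qquad\mathbb EL(\bar\theta)-\min_\Theta L\ge\tfrac14.$$

**Remark 2.** The case $J=0$ is SGD with equal rates. For that algorithm, Assumption 1 and a bounded domain cannot give a $T$-independent bound of order $\sqrt{\log p/n}$. The construction adapts the packing of Feldman (2016) and the sample-encoding idea of later lower bounds (Amir *et al.*, 2021; Burla and Livni, 2026). For $\alpha$ of order $n^{-1/2}$ and $\log n\le J=o(n^{1/3})$, Corollary 1 and Proposition 2 together show that the worst-case overfitting time of graded SGD is $e^{\Theta(J)}$.

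## 4. SGD with multiplicative noise insertion

A classical heuristic suggests a sharper role for the variance. Near a non-degenerate minimum with Hessian $H$ and gradient covariance $K$, the Gaussian approximation of stationary SGD has a covariance $\Sigma$ that solves $H\Sigma+\Sigma H=\alpha K$. Hence
$$\frac{2\operatorname{tr}\Sigma}{\alpha n}=\frac{\operatorname{tr}(H^{-1}K)}{n},$$
and the right-hand side is the large-sample generalization error of Takeuchi (1976). We prove an inequality of this form that needs no minimum, stationarity or Gaussian approximation.

Let $F_i(q)=\mathbb E[\overline{l_i}\mid\mathcal S,q]$, and let $q^{-i}$ be $q$ with $q_i$ replaced by zero. Define
$$\mathcal I(\mathcal S,q)=\frac1n\sum_i q_i\Big|\frac{\partial F_i}{\partial q_i}(q)\Big|,\qquad\mathcal M(\mathcal S,q)=\frac1n\sum_i\big|F_i(q^{-i})-F_i(q)\big|.$$
The *self-influence* $\mathcal I$ is the infinitesimal version of the *leave-one-out error* $\mathcal M$, which is a memorization score in the sense of Feldman (2020). Put $\Lambda=\log(nT)$, and let
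$$\chi=\begin{cases}\Lambda&\text{with multiplicative noise insertion},\\ \Lambda+\sqrt{\Lambda T/n}&\text{for plain SGD}.\end{cases}$$

**Proposition 3.** (Fluctuation–dissipation inequality) *Under Assumption 1, for every training set, all rates in $(0,1/n]$ and every $T\ge1$,*
$$\mathcal I(\mathcal S,q)\le C\Big(\Lambda^3\,\frac{V(\mathcal S,q)}{\alpha n}+\chi\,\alpha G^2\Big).\tag{5}$$

**Proposition 4.** (Leave-one-out generalization bound) *Under Assumption 1, graded SGD of depth $J$ with $T\le ne^J$ satisfies, for every training set,*
$$\mathbb E_q\mathcal M(\mathcal S,q)\le CJ\Big(\Lambda^3\,\frac{\mathbb E_qV(\mathcal S,q)}{\alpha n}+\chi\,\alpha G^2\Big).\tag{6}$$
*In particular, let $\overline L^{\,-}$ be the time-averaged population loss of the run with one example deleted. Then $|\mathbb E[\overline L^{\,-}-\overline{L_{\mathcal S}}]|$ is at most the expectation over $\mathcal S$ of the right-hand side of (6).*

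**Example 1.** (*The variance term is attained*) Let $l(\theta,z)=\langle z,\theta\rangle$ and $\Theta=\mathbb R^p$. Then
$$\mathcal I=\mathcal M=\frac{\alpha(T-1)}{2n}\sum_iq_i\|z_i\|^2,\qquad V=\alpha^2(T-1)\sum_i\operatorname{Var}(\gamma_{0,i})\|z_i\|^2.$$
Since $\frac23q_i\le\operatorname{Var}(\gamma_{0,i})\le\frac43q_i$, we have $\mathcal M\ge\frac38V/(\alpha n)$. ♦

**Remark 3.** (*Comparison with existing work*)

1. Suppose the losses are $\mu$-strongly convex, with $\mu\ge0$, and put $Q=\sum_iq_i$. The mean squared distance between two independent runs obeys $d_{t+1}\le(1-\alpha\mu Q)d_t+\frac83\alpha^2G^2Q$. Thus $V\le\frac43\alpha G^2\min\{\alpha T,1/\mu\}$. With multiplicative noise, (6) therefore recovers both convex rates of Hardt *et al.* (2016), up to logarithms and the term $\alpha G^2$. It improves on them when the runs stay closer together than this worst case.
2. A PAC-Bayesian bound with a Gaussian prior penalizes a small covariance. In (6), at a given learning rate, a small covariance certifies a small error.
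3. Noise insertion removes the term $\sqrt{\Lambda T/n}$ from $\chi$. It makes the cost of changing a rate in (2) quadratic instead of linear.
4. Proposition 3 includes equal rates. In that case, however, Proposition 2 with $\alpha=n^{-1/2}$ and $n\ge25$ shows that the generalization error itself can be of constant order while $V/(\alpha n)+\alpha G^2=\mathcal O(n^{-1/2})$.

## 5. Proof of propositions

We use two elementary facts. A convex function with a $\beta$-Lipschitz gradient satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2.\tag{7}$$
If the weights $\gamma_i$ are independent, with means $q_i$ and second moments at most $\frac43q_i$, then for fixed vectors $e_i$,
$$\mathbb E\Big\|\sum_i\gamma_ie_i\Big\|^2\le\Big(\sum_iq_i+\frac43\Big)\sum_iq_i\|e_i\|^2.\tag{8}$$
We write $\mathbb E_t$ for expectation given $\mathcal S$, the rates and all the variables $U_{s,i}$ with $s<t$.

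### 5.1. Proof of Lemma 1

Fix $t$ and omit it from $\gamma,\gamma',h,c$. Put $\Delta_t=\theta_t-Y_t$, $e_i=\nabla l_i(\theta_t)-\nabla l_i(Y_t)$ and
$$\Xi=\sum_i\big(\gamma_i\nabla l_i(\theta_t)-\gamma_i'\nabla l_i(Y_t)\big)=\sum_i\gamma_ie_i+\sum_i(\gamma_i-\gamma_i')\nabla l_i(Y_t).$$
Apply (7) at $\theta_t$ with weight $q_i$, and convexity at $Y_t$ with weight $q_i+h_i\ge0$. This gives
$$\mathbb E_t\langle\Xi,\Delta_t\rangle\ge\sum_ih_i\big(l_i(Y_t)-l_i(\theta_t)\big)+\frac1{2\beta}\sum_iq_i\|e_i\|^2.$$

For plain SGD, $\mathbb E_t(\gamma_i-\gamma'_i)^2=|h_i|$. For multiplicative noise and rates $0\le a\le b\le1$ with $b>0$, direct integration gives
$$\int_0^1\big(\psi(u/a)-\psi(u/b)\big)^2\,\mathrm du=\frac{4(b-a)^2}{3b}.$$
In both cases $\mathbb E_t(\gamma_i-\gamma_i')^2\le\frac43c_i$. Since $\sum_iq_i\le1$, we also have $(\sum_i|h_i|)^2\le\sum_ih_i^2/q_i\le\sum_ic_i$. Independence across examples and (8) now yield
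$$\mathbb E_t\|\Xi\|^2\le\frac{14}3\sum_iq_i\|e_i\|^2+\frac{14}3G^2\sum_ic_i.$$

The projection is non-expansive and $\frac{14}3\alpha\beta\le1$. Hence
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\alpha\sum_ih_i\big(l_i(Y_t)-l_i(\theta_t)\big)+\frac{14}3\alpha^2G^2\sum_ic_i.$$
Sum over $t\in B$ and use $\mathbb E\|\Delta_s\|^2\le W$. ∎

### 5.2. Proof of Lemma 2

The weights of example $j$ are functions of its own history, which proves the independence claim.

Put $\Delta=Y_t-Y_t^{-i}$ and $e_j=\nabla l_j(Y_t)-\nabla l_j(Y_t^{-i})$. Adding (7) to its symmetric version gives $\langle e_j,\Delta\rangle\ge\|e_j\|^2/\beta$. The controlled rates sum to at most 2, so (8) and $\frac{10}3\alpha\beta\le2$ imply
$$\mathbb E_t\Big\|\Delta-\alpha\sum_{j\ne i}\gamma'_{t,j}e_j\Big\|^2\le\|\Delta\|^2.$$
By the triangle and Jensen inequalities,
$$\mathbb E_t\|Y_{t+1}-Y_{t+1}^{-i}\|\le\|\Delta\|+\alpha G\,\mathbb E_t\gamma'_{t,i}\le\|\Delta\|+2\alpha Gq_i.$$
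Summing over time completes the proof. ∎

### 5.3. Proof of Lemma 3

We may assume $m,W>0$, since otherwise $\langle\phi\rangle=0$. Then $r\le1$.

For any controlled run from time $s$, independence and centering give $\mathbb E[\phi_{t,i}l_i(Y_t^{-i})]=0$. Lemma 2 therefore implies
$$\big|\mathbb E[\phi_{t,i}l_i(Y_t)]\big|\le16\alpha G^2r(t-s)\,\mathbb P(A_i).\tag{9}$$

Let $x=\sqrt{W/m}/(\alpha G)$. If $rT<x$, apply (9) to SGD itself. This gives $|\langle\phi\rangle|\le16G\sqrt{mW}$.

Otherwise let $k=\lceil x/r\rceil\le T$, and split $[0,T)$ into at most $2T/k$ blocks of length at most $k$. On each block use the control $h_{t,i}=-r\phi_{t,i}$, which is allowed because $q_i\ge r$ on $A_i$. Sum (2) over the blocks, bound the terms containing $Y$ by (9), and divide by $rT$. We obtain
$$\langle\phi\rangle\le\frac W{\alpha rk}+m\alpha G^2(3+16rk).$$
Since $x\le rk\le x+1$, the right-hand side is at most $17G\sqrt{mW}+19m\alpha G^2$. The same holds for $-\phi$. ∎

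### 5.4. Proof of Proposition 1

Let $w\le2$ be a probability density on $[0,1)$. For $0\le j<J$, put $w_j(u)=w(u-j)\mathbf 1_{[j,j+1)}(u)$, so that $\mathbb Ew_j(u_i)=1/J$. The average loss at level $j$ is
$$a_j(\mathcal S)=\frac Jn\sum_i\mathbb E\big[w_j(u_i)\,\overline{l_i}\,\big|\,\mathcal S\big].$$

*(i) Adjacent levels.* For $j\le J-2$, the family $\phi_{t,i}=\frac12(w_j(u_i)-w_{j+1}(u_i))$ is a test. It satisfies the conditions of Lemma 3 with $A_i=\{j\le u_i<j+2\}$, $r=e^{-j-2}/n$ and $m=2n/J$. Hence
$$|a_j-a_{j+1}|=\frac{2J}n|\langle\phi\rangle|\le C\big(G\sqrt{JW/n}+\alpha G^2\big).\tag{10}$$

*(ii) The last level.* If $u_i\ge J-1$, then $q_iT\le e$. Let $\theta^{-i}$ be the run with example $i$ deleted. It is independent of $(z_i,u_i)$, so
$$\mathbb E\big[w_{J-1}(u_i)(l_i-L)(\theta_t^{-i})\big]=0.$$
The function $l_i-L$ is $2G$-Lipschitz on $\Theta$. With $\Omega=\frac Jn\sum_iw_{J-1}(u_i)$, Lemma 2 gives
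$$\big|\mathbb Ea_{J-1}-\mathbb E[\Omega\overline L]\big|\le C\alpha G^2.$$
The variable $\Omega$ is independent of $\mathcal S$, has mean 1, and has variance at most $2J/n$. Also $\operatorname{Var}(L(\theta_t)\mid\mathcal S)\le G^2W$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[(\Omega-1)\overline L]\big|\le G\sqrt{2J\,\mathbb EW/n}.$$
Combining these estimates with at most $J-1$ applications of (10), we get
$$|\mathbb Ea_j-\mathbb E\overline L|\le C\mathcal E\qquad\text{for all }j.\tag{11}$$
For $w=1$ we have $\frac1J\sum_j\mathbb Ea_j=\mathbb E\overline{L_{\mathcal S}}$, which proves (3).

*(iii) Excess risk.* Take $w(v)=e^{-v}/(1-e^{-1})\le2$. Then $q_i=\frac{1-e^{-1}}n\sum_je^{-j}w_j(u_i)$ almost surely. Put
$$\bar Q=\mathbb E\sum_iq_i=\frac{1-e^{-J}}J\ge\frac1{2J}.$$
The quantity $\bar Q^{-1}\mathbb E\sum_iq_i\overline{l_i}$ is a convex combination of the numbers $\mathbb Ea_j$. By (11), it is at least $\mathbb E\overline L-C\mathcal E$.

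Expanding $\|\theta_{t+1}-\theta^*\|^2$, and using convexity and (8), gives
$$\mathbb E\sum_iq_i\big(\overline{l_i}-l_i(\theta^*)\big)\le\frac{\|\theta_0-\theta^*\|^2}{2\alpha T}+\frac76\alpha G^2\bar Q.$$
Finally, $\mathbb E\sum_iq_il_i(\theta^*)=\bar QL(\theta^*)$ and $L(\bar\theta)\le\overline L$. Dividing by $\bar Q$ proves (4). ∎

### 5.5. Proof of Proposition 2

Let $z$ be uniform on $\{1,\dots,N\}$, where $N=n^3$. For the $n$-element subsets $A$ of this set, choose unit vectors $y_A\in\mathbb R^d$ with $|\langle y_A,y_{A'}\rangle|\le0.1$ for $A\ne A'$. Normalized random sign vectors and a union bound show that $d=\mathcal O(n\log n)$ suffices. Define
$$v_A=(\mathbf 1_A/\sqrt n,\;y_A),\qquad\Theta=\operatorname{conv}\big(\{0\}\cup\{v_A\}_A\big),\qquad K_z=\operatorname{conv}\big(\{0\}\cup\{y_A:z\in A\}\big).$$
For $\theta=(x,y)\in\mathbb R^N\times\mathbb R^d$, let
$$l(\theta,z)=-\epsilon x_z+\tfrac12\operatorname{dist}(y,K_z)^2,\qquad\epsilon=\frac{e^{-J}n^{-3/2}}{300}.$$
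This loss is convex and 1-smooth. On $\Theta$, it is 2-Lipschitz and takes values in $[-\epsilon,\frac12]$. The diameter of $\Theta$ is at most 3, and $\min_\Theta L\le L(0)=0$.

With probability at least $0.95$, the $z_i$ are distinct. Condition on such a sample and on the rates, and let $A=\{z_1,\dots,z_n\}$. On $\Theta$,
$$l_i(\theta)-l_i(v_A)=\epsilon(n^{-1/2}-x_{z_i})+\tfrac12\operatorname{dist}(y,K_{z_i})^2,$$
and both terms are non-negative. Thus $\|\nabla l_i(\theta)\|^2\le\epsilon^2+2(l_i(\theta)-l_i(v_A))$.

Put $R(\theta)=\sum_iq_i(l_i(\theta)-l_i(v_A))$. Convexity, (8) and $\alpha\le1/5$ give
$$\mathbb E_t\|\theta_{t+1}-v_A\|^2\le\|\theta_t-v_A\|^2-\alpha R(\theta_t)+\alpha\epsilon^2/2.$$
Therefore $\mathbb E\overline R\le\epsilon^2$ as soon as $\alpha T\ge18/\epsilon^2$.

Write $\theta\in\Theta$ as a convex combination of $0$ and the points $v_{A'}$, and let $\lambda$ be the coefficient of $v_A$. Every other set $A'$ misses some $z_i$, so
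$$\sum_i(n^{-1/2}-x_{z_i})\ge n^{-1/2}(1-\lambda)\ge n^{-1/2}\|\theta-v_A\|/3.$$
It follows that $R(\theta)\ge100\epsilon^2\|\theta-v_A\|$. The time average of $\mathbb E\|\theta_t-v_A\|$ is therefore at most $0.01$.

For $z\notin A$ we have $\operatorname{dist}(y_A,K_z)\ge0.9$. Hence $L(v_A)\ge0.4$, while $L_{\mathcal S}(v_A)\le0$. On our event, the conditional expectations of $\overline L-\overline{L_{\mathcal S}}$ and $L(\bar\theta)$ are thus at least $0.36$ and $0.38$. Off the event, they are at least $-0.51$ and $-\epsilon$. Both unconditional expectations exceed $1/4$. ∎

### 5.6. Proof of Proposition 3

Fix $\mathcal S$ and $q$, so that $W=V$. Since $\operatorname{Var}(l_i(\theta_t))\le G^2V$, every test satisfies
$$|\langle\phi\rangle|\le G\sqrt V\,\max_{t<T}\sum_i\|\phi_{t,i}\|_{L^2}.\tag{12}$$

*(i) A class of tests.* For a power of two $k$, let $t_k=k\lfloor t/k\rfloor$. Call a test *admissible* if $\phi_{0,i}=0$ and
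$$\mathbb E\exp\big(\lambda(\phi_{t,i}-\phi_{t_k,i})\big)\le\exp\big(\lambda^2q_i(t-t_k)\big)\tag{13}$$
for all $i$, all $t<T$, all powers of two $k$, and all $|\lambda|\le1$. Let $\Gamma$ be the supremum of $\langle\phi\rangle$ over admissible tests. It is finite by (12), because (13) with $k\ge T$ bounds the second moments.

If $b$ is Bernoulli with mean $q$, and $|c|,|\lambda|\le1$, then
$$\mathbb E\,e^{\lambda c(b-q)}\le\exp\big(q(e^{\lambda c}-1-\lambda c)\big)\le e^{q\lambda^2}.\tag{14}$$
In particular, the centered counts $M_{t,i}=\sum_{s<t}(\mathbf 1\{U_{s,i}<q_i\}-q_i)$ are admissible. They remain so after a change of sign for any set of examples.

The law of a non-zero weight does not depend on the rate. Differentiating the Bernoulli likelihood therefore gives
$$q_i\frac{\partial F_i}{\partial q_i}=\frac1{1-q_i}\cdot\frac1T\sum_{t<T}\mathbb E[M_{t,i}\,l_i(\theta_t)].$$
Consequently $n\mathcal I\le2\Gamma$. We shall bound $\Gamma$ in terms of $\Gamma/2$.

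*(ii) Decomposition and truncation.* Let $\phi$ be admissible, and let $k_i$ be the smallest power of two with $q_ik_i\ge\Lambda$. Then $q_ik_i\le2\Lambda$, and
$$\phi_{t,i}=(\phi_{t,i}-\phi_{t_{k_i},i})+\sum_{k_i\le k<T}(\phi_{t_k,i}-\phi_{t_{2k},i}),\tag{15}$$
where $k$ runs over powers of two. There are at most $2\Lambda$ powers of two below $T$.

Each term $Z$ in (15) satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\nu}$ for $|\lambda|\le1$. Here $\nu=2\Lambda$ for the first term, and $\nu=q_ik\ge\Lambda$ for the term of scale $k$. Taking $\lambda=\pm\sqrt{\Lambda/\nu}$ gives
$$\mathbb P\big(|Z|>y\sqrt{\Lambda\nu}\big)\le2e^{\Lambda(1-y)}.$$
Clip $Z$ at $\pm3\sqrt{\Lambda\nu}$ and subtract the mean, and call the result $\tilde Z$. Integrating the tail bound, we find
$$|\tilde Z|\le6\sqrt{\Lambda\nu},\qquad\mathbb E(Z-\tilde Z)^2\le4(\nu/\Lambda)e^{-2\Lambda}\le8/n^2.$$
By (12), replacing all the terms in (15) by their truncations changes $\langle\phi\rangle$ by at most $C\Lambda G\sqrt V$.

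Let $\tilde Z^0$ be the test formed by the truncated first terms. Let $\tilde Z^k$ be the test formed by the truncated terms of scale $k$, set to zero for the examples with $k_i>k$.

*(iii) The first term.* We have $|\tilde Z^0_{t,i}|\le9\Lambda$. For an example with $q_i\le1/T$, Lemma 2 bounds its contribution to $\langle\tilde Z^0\rangle$ by $18\Lambda\alpha G^2$, as in (9).

Divide the other examples into at most $2\Lambda$ classes, within each of which the rates differ by a factor of at most two. Apply Lemma 3 to each class, and add the results using the Cauchy–Schwarz inequality. This gives
$$\langle\tilde Z^0\rangle\le C\Lambda\big(G\sqrt{\Lambda nV}+n\alpha G^2\big)\le C\big(\Lambda^2V/\alpha+\Lambda n\alpha G^2\big).\tag{16}$$

*(iv) A control that its own run cannot detect.* Fix a scale $k<T$, and put
$$\delta=\frac1{288\Lambda},\qquad\kappa=\frac\delta{\Lambda k}.$$
Consider a block $B=[s,s+k)\cap[0,T)$, where $s$ is a multiple of $k$. On this block, $\tilde Z^k_{t,i}$ does not depend on $t$ and is $\mathcal G_s^i$-measurable. Put $\xi_i=-\kappa\tilde Z^k_{s,i}/q_i$. For the examples with $k_i\le k$,
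$$|\xi_i|\le\epsilon_i:=6\kappa\sqrt{\Lambda k/q_i}\le\tfrac12,\qquad q_i\epsilon_i^2=36\delta\kappa.\tag{17}$$
For the other examples $\xi_i=0$.

We define the control recursively, by the innovations method (Kailath, 1968). Let $\mathcal Y_t^i=\sigma(\gamma'_{s,i},\dots,\gamma'_{t-1,i})$, and set
$$\hat\xi_{t,i}=\mathbb E[\xi_i\mid\mathcal Y^i_t],\qquad h_{t,i}=q_i(\xi_i-\hat\xi_{t,i}).$$
Then $\hat\xi_{s,i}=0$, the variable $h_{t,i}$ is $\mathcal G_t^i$-measurable, and $|h_{t,i}|\le q_i$. This control has two useful properties.

First, $Y_t$ is a function of the controlled weights up to time $t-1$. The weights of the other examples are independent of the history of example $i$, and $\mathbb E[h_{t,i}\mid\mathcal Y_t^i]=0$. Hence
$$\mathbb E[h_{t,i}\,l_i(Y_t)]=0.\tag{18}$$

Second, let $b_{t,i}=\mathbf 1\{\gamma'_{t,i}>0\}$. Given $\mathcal Y_t^i$, this variable is Bernoulli with mean $q_i$. The size of a non-zero weight carries no further information about $\xi_i$. Bayes' formula thus gives
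$$\hat\xi_{t+1,i}-\hat\xi_{t,i}=\frac{\operatorname{Var}(\xi_i\mid\mathcal Y_t^i)}{1-q_i}\,(b_{t,i}-q_i).\tag{19}$$

Carry out this construction on every block of scale $k$, and define
$$\rho_{t,i}=-\frac{q_i\hat\xi_{t,i}}{72\delta\kappa}.$$
We claim that $\rho$ is admissible. It vanishes at the multiples of $k$. By (17) and (19), within a block its increments are $b_{t,i}-q_i$ times a $\mathcal Y_t^i$-measurable coefficient of absolute value at most one. Iterating (14) proves (13) for every scale $k'\le k$. For $k'>k$ we have $\rho_{t_{k'},i}=\rho_{t_k,i}=0$ and $t-t_k\le t-t_{k'}$, so (13) holds again. Therefore $\langle\rho\rangle\le\Gamma$.

Note that $-h_{t,i}=\kappa\tilde Z^k_{t,i}-72\delta\kappa\rho_{t,i}$. Apply (2) and (18) on each of the at most $2T/k$ blocks, sum, and divide by $\kappa T$. We obtain
$$\langle\tilde Z^k\rangle\le72\delta\Gamma+\frac{\Lambda V}{\alpha\delta}+\frac{3\alpha G^2}\kappa\max_t\sum_i\mathbb Ec_{t,i}.\tag{20}$$
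With multiplicative noise, $c_{t,i}\le4q_i\epsilon_i^2=144\delta\kappa$. For plain SGD, $c_{t,i}\le2q_i\epsilon_i\le12\kappa\sqrt{\Lambda k/n}$.

*(v) Conclusion.* Sum (20) over the at most $2\Lambda$ scales. The coefficients of $\Gamma$ add up to at most $144\delta\Lambda=\frac12$. The last terms add up to at most $Cn\alpha G^2$ with multiplicative noise, and to at most $Cn\alpha G^2\sqrt{\Lambda T/n}$ for plain SGD.

Now add (16) and the truncation error, using $G\sqrt V\le V/\alpha+\alpha G^2$. Taking the supremum over admissible $\phi$ gives
$$\Gamma\le\tfrac12\Gamma+C\big(\Lambda^3V/\alpha+\chi\,n\alpha G^2\big).$$
Since $\Gamma$ is finite and $n\mathcal I\le2\Gamma$, this proves (5). ∎

### 5.7. Proof of Proposition 4

Fix $\mathcal S$ and all rates except $q_i$. Let $\varphi(u)$ be the value of $F_i$ at $q_i=e^{-u}/n$. Lemma 2 and $T\le ne^J$ give $|F_i(q^{-i})-\varphi(J)|\le2\alpha G^2$. Moreover,
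$$|\varphi(J)-\varphi(u_i)|\le\int_0^J|\varphi'(u)|\,\mathrm du=J\,\mathbb E_{u_i}\Big|q_i\frac{\partial F_i}{\partial q_i}\Big|.$$
Averaging over the rates and over $i$ yields
$$\mathbb E_q\mathcal M\le J\,\mathbb E_q\mathcal I+2\alpha G^2,$$
and (6) follows from Proposition 3.

Finally, $z_i$ is independent of the run from which it is deleted, so $\mathbb EF_i(q^{-i})=\mathbb E\overline L^{\,-}$. Also $\frac1n\sum_i\mathbb EF_i(q)=\mathbb E\overline{L_{\mathcal S}}$. This proves the last statement. ∎

## 6. Conclusions

For smooth convex Lipschitz losses on a bounded domain, spreading the sampling rates over $J$ levels keeps the averaged SGD iterate within a factor $J^{3/2}$ of the minimax rate for up to $e^J$ passes, in any dimension. With equal rates, SGD can overfit in polynomial time. With graded rates and multiplicative noise, the leave-one-out error is bounded, up to logarithms, by the parameter variance divided by $\alpha n$, plus the usual noise floor $\alpha G^2$.

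Our bounds hold in expectation and for time averages, and the depth must be chosen in view of the horizon. We do not claim that the powers of $J$ and $\Lambda$ are optimal. Bounds for the last iterate and for non-convex losses remain open, as does the removal of the term $\sqrt{\Lambda T/n}$ for plain SGD.
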